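\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{assumption}{Assumption}
\newtheorem*{example}{Running Example}

\title{Distance from Initialization Determines the Bayes Free Energy\\ of Overparameterized Polynomial Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The marginal likelihood of an overparameterized model is studied at fixed temperature and for arbitrary data. For a Gaussian prior and any nonnegative polynomial loss, we show that the Bayes free energy agrees with the optimal value of the loss penalized by squared distance from a random initialization, up to a factor that is polynomial in the degree and logarithmic in the scale of the loss. This reverses Talagrand's transport inequality, with no dependence on the number of parameters and no convexity or nondegeneracy assumption. A single training run certifies an upper bound on the free energy, which at zero noise is a non-asymptotic form of the interpolating information criterion. The proofs rest on a \emph{subspace duality}: a model of degree $k$ trained to distance $r$ is dominated by random submodels with $O(k^2r^2)$ parameters, and this order is optimal. The duality also gives generalization bounds that depend on distance from initialization, but not on width, margins or Lipschitz constants.
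\end{abstract}

\section{Introduction}

An information criterion uses one fitted parameter to estimate an integral over all parameters. In Bayesian model selection, that integral is the marginal likelihood. For a loss $L$ and prior $\mu$ on $\R^d$, its negative logarithm is the \emph{Bayes free energy}
\[
\cF=-\log\int e^{-L}\,\dd\mu .
\]
The BIC \cite{schwarz} and its singular counterparts \cite{watanabe} approximate $\cF$ as the sample size grows with the model fixed. For models with more parameters than data, Hodgkinson, van der Heide, Salomone, Roosta and Mahoney \cite{iic} introduced the \emph{interpolating information criterion} (IIC). Under a Gaussian prior, it combines the distance from the prior mode to the nearest interpolator with the sharpness and curvature at that interpolator.

The IIC is derived as the prior variance tends to zero, again with the model fixed. It is then evaluated at a positive variance, where its error is uncontrolled and can grow without bound in $d$ (Section~\ref{sec:optimal}). The obstacle is that an optimizer may find a solution around which the prior places almost no mass. This leaves a basic question open: \emph{what does successful training of a very large model reveal about its marginal likelihood?}

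We answer this question for polynomial models after one change: distance is measured from a \emph{draw} $\theta_0\sim\mu$, as in random initialization. Take $\mu=\mathcal N(0,I_d)$ and let
\[
\cR=\E\min_{\theta}\Big\{L(\theta)+\tfrac12\|\theta-\theta_0\|^2\Big\}.
\]
Our main result (Theorem~\ref{thm:main}) is that every polynomial $L\ge0$ of degree at most $k$ satisfies
\begin{equation}\label{eq:main}
\cR\;\le\;\cF\;\le\;Ck^2(1+\cR)\,\log\!\big[(e+\sigma)(e+\cR)^k\big],
\end{equation}
where $\sigma^2=\mathrm{Var}_\mu(L)$ and $C$ is an absolute constant. The lower bound is Talagrand's inequality \cite{talagrand}. The upper bound is new. It does not involve $d$, and it allows arbitrary labels, singular minima and any number of modes. More generally, if \emph{any} algorithm reaches a loss level within distance $r$ of its initialization, then a random draw comes within $\epsilon$ of that level with probability $\exp(-\tilde O_k(r^2))$, where the dependence on $\epsilon$ is logarithmic.

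Behind \eqref{eq:main} is a criterion that can be evaluated from one training run. With probability at least $1-\delta$, every stationary point $\theta^\star$ of the penalized loss satisfies
\begin{equation}\label{eq:criterion}
\cF\le\underbrace{\vphantom{\Big|}L(\theta^\star)}_{\text{fit}}
+\underbrace{\vphantom{\Big|}6k^2\|\theta^\star-\theta_0\|^2}_{\text{regularization}}
+\underbrace{\vphantom{\Big|}\tfrac12\log\det\big(I+[\nabla^2L(\theta^\star)]^2\big)}_{\text{sharpness}}
+\underbrace{\vphantom{\Big|}2\log(28k/\delta)}_{\text{confidence}} .
\end{equation}
Its zero-noise counterpart (Theorem~\ref{thm:iic}) has the same structure as the IIC and holds at every prior variance.

Both results come from a second contribution, a duality between overparameterized and underparameterized models (Proposition~\ref{prop:duality}). Any event that is sufficiently unlikely throughout a random submodel with $O(k^2r^2)$ parameters is also unlikely at $\theta^\star$, provided $\|\theta^\star-\theta_0\|<r$. The regularization term therefore acts as a parameter count, and classical generalization bounds hold with this count in place of $d$.

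Section~\ref{sec:prelim} introduces the estimators, and Section~\ref{sec:duality} proves the duality. Section~\ref{sec:free} derives the free energy bounds, including an extension to deep tanh networks. Section~\ref{sec:gen} treats generalization. Section~\ref{sec:discussion} discusses optimality, related work and limitations. Standard tools are stated in Appendix~\ref{app:tools}.

\section{Preliminaries}\label{sec:prelim}

Let $F:\R^d\to\R^N$ collect the outputs of a model on the training inputs, let $y\in\R^N$ be the labels, and write $J=DF\,DF^\top$. The main example of a loss is $L=\frac1{2\gamma}\|F-y\|^2$. In that case $\cF$ is the negative log-marginal likelihood, less the model-independent constant $\frac N2\log(2\pi\gamma)$.

\begin{assumption}
The loss $L$ is a real polynomial on $\R^d$ of degree at most $k$, where $k\ge2$, and does not depend on $\theta_0$. The prior is $\mu=\mathcal N(0,I_d)$, with density $\varphi$, and $\theta_0\sim\mu$.
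\end{assumption}

This covers the squared loss for deep linear networks, diagonal linear networks, matrix and tensor factorizations, linear attention, and networks with polynomial activations. Every nondegenerate Gaussian prior reduces to $\mu$ by an affine map, which preserves degrees. Distances are thus measured in prior standard deviations. Throughout, $C$ denotes absolute constants, maps are Borel, and probability measures are completed.

\subsection{Anchored Estimators}

\begin{definition}
An \emph{anchored estimator} is a stationary point of $L(\theta)+\frac12\|\theta-\theta_0\|^2$, that is, an element of
\[
\cS=\{\theta:\theta+\nabla L(\theta)=\theta_0\}.
\]
\end{definition}

The name follows \cite{pearce}. Local minima and saddle points are included. On $\cS$ we have $\|\nabla L(\theta)\|=\|\theta-\theta_0\|$. Write $H=\nabla^2L$ and, for $t\in\mathbb C$,
\[
\Phi_t(\theta)=\det\big(I+tH(\theta)\big)\,e^{-t\langle\theta,\nabla L(\theta)\rangle}.
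\]
The following change of variables is familiar from randomize-then-optimize sampling \cite{bardsley,oliver}.

\begin{lemma}\label{lem:count}
Almost surely, $I+H$ is invertible on $\cS$. For every $w:\R^d\to[0,\infty]$,
\[
\E\sum_{\theta\in\cS}w(\theta)\le\int w\,|\Phi_1|\,\dd\mu .
\]
\end{lemma}

\begin{proof}
The first claim is Sard's theorem for $\theta\mapsto\theta+\nabla L(\theta)$. By the area formula, the expectation equals
$\int w\,|\det(I+H)|\,\varphi(\theta+\nabla L)\,\dd\theta=\int w\,|\Phi_1|\,e^{-\|\nabla L\|^2/2}\,\dd\mu$.
\end{proof}

\begin{example}[\textsc{Linear Regression}]
Let $F(\theta)=X\theta$, let $h_i$ be the eigenvalues of $X^\top X/\gamma$, and put $v=\min_\theta\{L(\theta)+\frac12\|\theta\|^2\}$. Then
\[
\cF=v+\frac12\sum_i\log(1+h_i),\qquad \cR=v+\frac12\sum_i\frac{h_i}{1+h_i}.
\]
Anchoring at the prior mode gives only $v$. A random anchor also detects every direction that the data constrain, since training must undo the initialization in each of them.
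\end{example}

\subsection{Interpolators}

Let $\cM=\{\theta:F(\theta)=y,\ \det J(\theta)>0\}$ be the regular part of the interpolating set, and let $R(\theta)=\frac12\|\theta-\theta_0\|^2$. An \emph{interpolator} is a critical point $\theta^\star$ of $R$ on $\cM$. It satisfies $\theta^\star-\theta_0+DF^\top\lambda=0$ for a unique $\lambda\in\R^N$. If the columns of $U$ are an orthonormal basis of $\ker DF(\theta^\star)$, the manifold Hessian is
\[
\nabla^2_{\cM}R(\theta^\star)=I+B,\qquad B=U^\top\Big(\sum_i\lambda_i\nabla^2F_i(\theta^\star)\Big)U .
\]
The relative curvature factor of \cite{iic} is $\det(I+B)$.

\begin{lemma}\label{lem:limit}
Let $F$ be smooth and $L_\beta=\frac\beta2\|F-y\|^2$. For almost every $\theta_0$, each interpolator $\theta^\star$ is the limit as $\beta\to\infty$ of anchored estimators $\theta_\beta$ for $L_\beta$. Moreover, with $H_\beta=\nabla^2L_\beta(\theta_\beta)$,
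\[
\beta^{-N}\det(I+H_\beta^2)^{1/2}\longrightarrow\det J(\theta^\star)\,\det(I+B^2)^{1/2}.
\]
\end{lemma}

\begin{proof}
For almost every $\theta_0$, all critical points of $R$ on $\cM$ are nondegenerate \cite[\S6]{milnor}, so $I+B$ is invertible. Hence the system
\[
\theta-\theta_0+DF(\theta)^\top\lambda=0,\qquad F(\theta)-y=\beta^{-1}\lambda
\]
has an invertible Jacobian in $(\theta,\lambda)$ at $\beta^{-1}=0$. The implicit function theorem gives solutions $(\theta_\beta,\lambda_\beta)\to(\theta^\star,\lambda)$, and $\theta_\beta$ is an anchored estimator for $L_\beta$.

Now $H_\beta=\beta DF^\top DF+\sum_i\lambda_{\beta,i}\nabla^2F_i$ and $\det(I+H_\beta^2)^{1/2}=|\det(I+\ii H_\beta)|$. Write $I+\ii H_\beta$ in an orthonormal basis adapted to the row space and kernel of $DF(\theta_\beta)$, and divide its first $N$ rows by $\beta$. The limit is block triangular, and its determinant has modulus $\det J\,|\det(I+\ii B)|$.
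\end{proof}

\section{Subspace Duality}\label{sec:duality}

Let $S^j$ be the unit sphere in $\R^{j+1}$, and let $\Xi$ be a $d\times(j+1)$ matrix of independent standard normal variables. The set $\Xi S^j$ is a random submodel with $j$ parameters, and $\Xi u\sim\mu$ for each fixed $u\in S^j$. For $A\subseteq\R^d$, define
\[
p_j(A)=\PP(\Xi S^j\cap A\ne\emptyset).
\]
The Jacobian $\Phi_t$ involves a determinant of order $d$. The key observation is that, for a unit vector field, its $j$-th Taylor coefficient in $t$ is an expected determinant of order $j$ on the random submodel. Such determinants count zeros, and zeros in $j$ dimensions can be bounded without reference to $d$. The next lemma is a local, unsigned relative of Taylor's Gaussian kinematic formula \cite{taylor}.

\begin{lemma}[\textsc{Expansion of the Jacobian}]\label{lem:expand}
Let $\nu$ be a smooth unit vector field on an open set $\Omega\subseteq\R^D$, let $A\subseteq\Omega$ be Borel, and let $\mu_D=\mathcal N(0,I_D)$. For a standard Gaussian $D\times(j+1)$ matrix $\Xi$, let $Z_j$ count the nondegenerate zeros $u\in S^j$, with $\Xi u\in A$, of the tangent field
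\[
\Psi(u)=(I-uu^\top)\,\Xi^\top\nu(\Xi u).
\]
Then for all $t\in\mathbb C$,
\[
\int_A\big|\det(I+tD\nu(x))\,e^{-t\langle x,\nu(x)\rangle}\big|\,\dd\mu_D(x)\le\frac12\sum_{j\ge0}\frac{|t|^j}{\sqrt{j!}}\,\E Z_j .
\]
\end{lemma}

\begin{proof}
Fix $x$ and put $b=\langle x,\nu\rangle$, $\Pi=I-\nu\nu^\top$ and $K=\Pi\,D\nu\,\Pi$. Differentiating $\|\nu\|^2=1$ gives $D\nu=\Pi D\nu$, so $\det(I+tD\nu)=\det(I+tK)$. Let $e_i(K)$ be the sum of the principal minors of $K$ of order $i$. Then
\[
\det(I+tD\nu)\,e^{-tb}=\sum_{j\ge0}c_j(x)t^j,\qquad c_j(x)=\sum_{i=0}^je_i(K)\frac{(-b)^{j-i}}{(j-i)!}.
\]

If $V$ is a standard Gaussian $D\times i$ matrix, its $i\times i$ minors are orthogonal in $L^2$ and have second moment $i!$. The Cauchy--Binet formula therefore gives $\E\det(V^\top KV)=i!\,e_i(K)$. For a standard Gaussian $D\times j$ matrix $W$, expansion in principal minors yields
\begin{equation}\label{eq:coefficient}
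\E\det(W^\top KW-bI_j)=\sum_{i=0}^j\binom ji(-b)^{j-i}\,i!\,e_i(K)=j!\,c_j(x).
\end{equation}

We compute $\E Z_j$ by the Kac--Rice formula (Appendix~\ref{app:tools}(I)). By rotation invariance, it suffices to evaluate its integrand when $u$ is the first coordinate vector. Write $\Xi=(x,W)$, so that $\Xi u=x$ and $\Psi(u)=W^\top\nu(x)$. This is a submersion in $W$. Given $x$, it is standard normal on $\R^j$, with density $(2\pi)^{-j/2}$ at zero, and conditioning on its vanishing replaces $W$ by $\Pi W$. Differentiating $\Psi(u)=\Xi^\top\nu(\Xi u)-\langle\Xi u,\nu(\Xi u)\rangle u$ along the sphere gives $W^\top D\nu(x)W-bI_j$. Thus, with $m_j=(2\pi)^{j/2}/|S^j|$,
\[
m_j\,\E Z_j=\int_A\E\big|\det(W^\top KW-bI_j)\big|\,\dd\mu_D\ge j!\int_A|c_j|\,\dd\mu_D ,
\]
where the inequality uses \eqref{eq:coefficient}. This also holds for $j=0$, when both points of $S^0$ count as zeros.

Finally, $m_0=\frac12$, $m_1=(2\pi)^{-1/2}$ and $m_{j+2}=(j+1)m_j$, so $m_j\le\frac12\sqrt{j!}$. Multiply the resulting bound on $\int_A|c_j|\,\dd\mu_D$ by $|t|^j$ and sum over $j$.
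\end{proof}

We bound $Z_j$ by B\'ezout's theorem. Its use on Gaussian random spheres to remove the ambient dimension is due to Kane \cite{kanegsa,kane}.

\begin{proposition}[\textsc{Subspace Duality}]\label{prop:duality}
For every Borel set $A\subseteq\R^d$, $r>0$ and $t\in\mathbb C$,
\begin{equation}\label{eq:duality}
\int_{A\cap\{\|\nabla L\|<r\}}|\Phi_t|\,\dd\mu\le2k^2\sum_{j\ge0}\frac{(kr|t|)^j}{\sqrt{j!}}\,p_j(A).
\end{equation}
In particular,
\begin{equation}\label{eq:domination}
\E\,\#\{\theta\in\cS\cap A:\|\theta-\theta_0\|<r\}\le2k^2\sum_{j\ge0}\frac{(kr)^j}{\sqrt{j!}}\,p_j(A).
\end{equation}
\end{proposition}

\begin{proof}
We may assume $A\subseteq\{\|\nabla L\|<r\}$. Add one coordinate, and on $\{\|\nabla L\|<r\}\times\R$ define the unit vector field
\[
\nu(\theta,\xi)=r^{-1}\big(\nabla L(\theta),s(\theta)\big),\qquad s=(r^2-\|\nabla L\|^2)^{1/2}.
\]
Apply Lemma~\ref{lem:expand} to $A\times\R$, with $rt$ in place of $t$. Since $\nu$ does not depend on $\xi$, the integrand is $|\Phi_t(\theta)|\,|e^{-t\xi s(\theta)}|$. The second factor has Gaussian mean at least one, so the integral dominates the left side of \eqref{eq:duality}.

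Write the Gaussian matrix of that lemma as a $d\times(j+1)$ block $\Xi$ above a row $\eta^\top$. Each zero $u$ counted by $Z_j$ gives a solution $(u,\alpha,s)\in\R^{j+3}$, with $s>0$, of
\[
\Xi^\top\nabla L(\Xi u)+s\eta=\alpha u,\qquad\|u\|^2=1,\qquad s^2+\|\nabla L(\Xi u)\|^2=r^2 .
\]
This solution is nonsingular. Indeed, let $(\dot u,\dot\alpha,\dot s)$ solve the linearized system. The second equation makes $\dot u$ tangent to the sphere, and the third makes $\dot s$ the derivative of $s(\Xi u)$ along $\dot u$. Projecting the first equation onto $u^\perp$ then gives $D\Psi(u)\dot u=0$. Hence $\dot u=0$, and so $\dot s=\dot\alpha=0$.

The system has $j+1$ equations of degree at most $k$, one of degree two, and one of degree at most $2k$. B\'ezout's theorem gives $Z_j\le4k^{j+2}$. Also $Z_j=0$ unless $\Xi S^j$ meets $A$. Therefore $\E Z_j\le4k^{j+2}p_j(A)$, which proves \eqref{eq:duality}. Taking $t=1$ and applying Lemma~\ref{lem:count} gives \eqref{eq:domination}.
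\end{proof}

The set $A$ needs no algebraic structure. For $a\ge0$, the weights satisfy
\begin{equation}\label{eq:weights}
\frac{a^j}{\sqrt{j!}}\le2^{-j}e^{2a^2},\qquad\sum_{j\ge0}\frac{a^j}{\sqrt{j!}}\le\sqrt2\,e^{a^2}.
\end{equation}
The first bound follows from $(4a^2)^j/j!\le e^{4a^2}$, and the second from Cauchy--Schwarz with weights $2^{-j}$. For $r\ge1$, the submodels of dimension much larger than $k^2r^2$ thus contribute negligibly to \eqref{eq:domination}.

\begin{lemma}\label{lem:weighted}
For all $t\in\mathbb C$, $\displaystyle\int|\Phi_t|\,e^{-(|t|^2+1)k^2\|\nabla L\|^2}\,\dd\mu\le5k^2e^{|t|^2}$.
\end{lemma}

\begin{proof}
For integers $l\ge1$, let $A_l=\{l-1\le k^2\|\nabla L\|^2<l\}$. By \eqref{eq:duality} and \eqref{eq:weights}, $\int_{A_l}|\Phi_t|\,\dd\mu\le2\sqrt2k^2e^{l|t|^2}$. The weighted integral is therefore at most $2\sqrt2k^2e^{|t|^2}\sum_{l\ge1}e^{-(l-1)}\le5k^2e^{|t|^2}$.
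\end{proof}

\section{The Free Energy at Fixed Temperature}\label{sec:free}

The law of the anchored estimators is governed by $\Phi_1$, while Lemma~\ref{lem:weighted} controls $\Phi_t$ on the whole complex plane. Comparison with $t=2+\ii$ gives the criterion, and comparison with $t=1+\ii$ bounds the number of sharp directions.

\begin{theorem}[\textsc{A Certified Criterion}]\label{thm:criterion}
Fix $g:\R^d\to[0,\infty)$ and $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all anchored estimators $\theta^\star$, with $H=H(\theta^\star)$:
\begin{enumerate}[label=(\alph*)]
\item $-\log\int g\,\dd\mu\le-\log g(\theta^\star)+6k^2\|\theta^\star-\theta_0\|^2+\frac12\log\det(I+H^2)+2\log(28k/\delta)$;
\item $\tr\big[H^2(I+H^2)^{-1}\big]\le15k^2\|\theta^\star-\theta_0\|^2+5\log(37k^2/\delta)$.
\end{enumerate}
The choice $g=e^{-L}$ in (a) gives \eqref{eq:criterion}.
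\end{theorem}

\begin{proof}
(a) For real $h$,
\[
(1+h^2)\,|1+(2+\ii)h|^2=(1+h^2)(1+4h+5h^2)=(1+h)^4+4h^4\ge(1+h)^4 .
\]
Applying this to each eigenvalue of $H$ gives $|\Phi_1|^2\le\det(I+H^2)^{1/2}|\Phi_{2+\ii}|$, since the exponential factors have equal modulus. By Lemma~\ref{lem:count}, Cauchy--Schwarz and Lemma~\ref{lem:weighted},
\begin{equation}\label{eq:moment}
\E\sum_{\theta\in\cS}\bigg[\frac{g\,e^{-6k^2\|\nabla L\|^2}}{\det(I+H^2)^{1/2}}\bigg]^{1/2}
\le\int g^{1/2}\Big(|\Phi_{2+\ii}|\,e^{-6k^2\|\nabla L\|^2}\Big)^{1/2}\dd\mu
\le28k\Big(\int g\,\dd\mu\Big)^{1/2},
\end{equation}
because $5e^5<28^2$. By Markov's inequality, with probability at least $1-\delta$ every summand is at most $\delta^{-1}$ times the right side. Taking logarithms proves (a).

(b) Let $h_i$ be the eigenvalues of $H$. Where $I+H$ is invertible,
\[
\frac{|\Phi_{1+\ii}|}{|\Phi_1|}=\prod_i\Big(1+\frac{h_i^2}{(1+h_i)^2}\Big)^{1/2}\ge\exp\Big(\frac15\sum_i\frac{h_i^2}{1+h_i^2}\Big).
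\]
Here we used $(1+h)^2\le2(1+h^2)$, and $\log(1+u/2)\ge2u/5$ for $u\in[0,1]$. Lemmas~\ref{lem:count} and~\ref{lem:weighted} now give
\[
\E\sum_{\theta\in\cS}\exp\Big(\tfrac15\tr\big[H^2(I+H^2)^{-1}\big]-3k^2\|\nabla L\|^2\Big)\le5e^2k^2<37k^2,
\]
and Markov's inequality proves (b).
\end{proof}

By (b), an estimator at distance $r\ge1$ typically has only $O(k^2r^2)$ Hessian eigenvalues of modulus above one, however large the model is. Regularization therefore controls sharpness up to a logarithm. This gives the main result.

\begin{theorem}[\textsc{Reverse Transport Inequality}]\label{thm:main}
Let $\sigma^2=\mathrm{Var}_\mu(L)$, $a\in\R$ and $r\ge1$. Suppose that
\[
\PP\Big(\min_{\|\theta-\theta_0\|\le r}L(\theta)\le a\Big)\ge\frac12 .
\]
Then for every $\epsilon>0$,
\begin{equation}\label{eq:volume}
-\log\mu(L\le a+\epsilon)\le Ck^2r^2\log\!\big[(e+\sigma/\epsilon)(1+r)^k\big].
\end{equation}
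Moreover, \eqref{eq:main} holds for every $L\ge0$ of degree at most $k$.
\end{theorem}

\begin{proof}
If $\mu(L\le a)\ge\frac14$, then \eqref{eq:volume} is immediate. Otherwise, by the intermediate value theorem, the ball of radius $r$ about $\theta_0$ meets $\{L=a\}$ with probability at least $\frac14$. Consider
\[
\tilde L=\frac{r^2}{2\epsilon^2}(L-a)^2,
\]
which has degree at most $2k$. On the event just described, the minimum of $\tilde L+\frac12\|\cdot-\theta_0\|^2$ is at most $r^2/2$. A minimizer $\theta^\star$ is then an anchored estimator for $\tilde L$ with $\|\theta^\star-\theta_0\|\le r$ and $|L(\theta^\star)-a|\le\epsilon$.

Next we bound $\tilde H=\nabla^2\tilde L(\theta^\star)$. Write $(k)_j=k(k-1)\cdots(k-j+1)$. The Hermite expansion of $L$ gives $\E\|D^jL(\theta_0)\|_{\mathrm{HS}}^2\le(k)_j\sigma^2$ for $j\ge1$ \cite[Lemma 9]{kane}. Taylor's formula then shows, for $l=1,2$, that
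\[
\E\sup_{\|\theta-\theta_0\|\le r}\|D^lL(\theta)\|_{\mathrm{HS}}\le\sigma\sum_{j\ge0}\frac{r^j}{j!}\sqrt{(k)_{j+l}}\le k\sigma(1+r)^k .
\]
Put $Q=32k(\sigma/\epsilon)(1+r)^k$. Outside an event of probability $\frac1{16}$, both $\|\nabla L\|$ and $\|\nabla^2L\|$ are at most $\epsilon Q$ on the ball. In that case
\[
\|\tilde H\|=\frac{r^2}{\epsilon^2}\big\|\nabla L\nabla L^\top+(L-a)\nabla^2L\big\|\le r^2(Q^2+Q).
\]

Apply both parts of Theorem~\ref{thm:criterion} to $\tilde L$, with $\delta=\frac1{16}$ and $g=\mathbf 1\{L\le a+\epsilon\}$. The three exceptional events have total probability at most $\frac3{16}<\frac14$, so some $\theta_0$ satisfies all of these conclusions. Since $\log(1+u)\le\frac u{1+u}\log(e(1+u))$ for $u\ge0$, part (b) gives
\[
\log\det(I+\tilde H^2)\le Ck^2r^2\log\big(e(1+\|\tilde H\|^2)\big)\le Ck^2r^2\log\!\big[(e+\sigma/\epsilon)(1+r)^k\big].
\]
As $g(\theta^\star)=1$, part (a) yields \eqref{eq:volume}.

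Now let $L\ge0$. By Markov's inequality, the hypothesis holds with $a=2\cR$ and $r^2=1+4\cR$. The upper bound in \eqref{eq:main} follows from $\cF\le a+1-\log\mu(L\le a+1)$. For the lower bound, let $\rho\propto e^{-L}\mu$ be the posterior, so that $\cF=\int L\,\dd\rho+\mathrm{KL}(\rho\|\mu)$. Talagrand's inequality gives a coupling of $\theta\sim\rho$ and $\theta_0$ with $\frac12\E\|\theta-\theta_0\|^2\le\mathrm{KL}(\rho\|\mu)$. Hence $\cR\le\cF$.
\end{proof}

Theorem~\ref{thm:main} makes no reference to how the low-loss point is found. It also applies when $L$ is the \emph{population} squared error. Thus, if any algorithm learns a good predictor within distance $r$, nearly as good predictors have prior mass $\exp(-\tilde O_k(r^2))$. When $a=\min L$, letting $\epsilon\to0$ bounds the volume exponent of the sublevel sets, which is Watanabe's learning coefficient \cite{watanabe}, by $Ck^2r^2$.

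Because the dependence on $k$ is polynomial, the theorem extends to smooth networks by approximation. The proof is in Appendix~\ref{app:tanh}.

\begin{corollary}[\textsc{Deep Tanh Networks}]\label{cor:tanh}
Consider a network with $D$ hidden layers of widths $m_l$ and $d$ weights in total,
\[
z^1=W^1x,\qquad z^{l+1}=m_l^{-1/2}W^{l+1}\tanh z^l,
\]
with scalar output $z^{D+1}$. Take $n$ training pairs with $\|x_i\|\le1$ and $|y_i|\le1$, and let $r,T\ge1$, $a\in[0,1]$ and $\epsilon\in(0,1]$. Suppose that, with probability at least $\frac34$, some $\theta$ within distance $r$ of $\theta_0$ has root mean squared training error at most $a$, with all hidden preactivations on the training inputs in $[-T,T]$. Then the weights with error at most $a+\epsilon$ have prior mass at least
\[
\exp\big(-r^2(T\Lambda)^{C_D}\big),\qquad\Lambda=\log(8dnrT/\epsilon),
\]
where $C_D$ depends only on $D$.
\end{corollary}

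We now turn to exact interpolation. Under the assumptions of \cite{iic}, the zero-noise limit of the marginal likelihood is the \emph{dual prior}
\[
\pi^\star(y)=\int_{\cM}\frac{\varphi(\theta)}{\det J(\theta)^{1/2}}\,\dd\mathcal H^{d-N}(\theta),
\]
where $\mathcal H^{d-N}$ is Hausdorff measure.

\begin{theorem}[\textsc{Non-Asymptotic IIC}]\label{thm:iic}
Let $F$ be a polynomial map of degree at most $k/2$, and fix any $y\in\R^N$. With probability at least $1-\delta$, every interpolator $\theta^\star$ satisfies
\[
-\log\pi^\star(y)\le7k^2\|\theta^\star-\theta_0\|^2+\tfrac12\log\det\big(2\pi J(\theta^\star)\big)+\tfrac12\log\det(I+B^2)+2\log(28k/\delta).
\]
\end{theorem}

\begin{proof}
Let $\chi:\R^d\to[0,1]$ be continuous, with compact support in $\{\det J>0\}$. Apply \eqref{eq:moment} to $L_\beta=\frac\beta2\|F-y\|^2$ and
\[
g_\beta=\chi\,\beta^N(2\pi)^{-N/2}\det J^{1/2}\,e^{-\|\nabla L_\beta\|^2/2}.
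\]
Since $\|\nabla L_\beta\|^2=\beta^2(F-y)^\top J(F-y)$, the coarea formula gives
\[
\int g_\beta\,\dd\mu=\int_{\R^N}\int_{F^{-1}(y+w/\beta)}\chi\,\varphi\,\frac{e^{-w^\top Jw/2}}{(2\pi)^{N/2}}\,\dd\mathcal H^{d-N}\,\dd w
\;\longrightarrow\;\int_{\cM}\frac{\chi\,\varphi}{\det J^{1/2}}\,\dd\mathcal H^{d-N}\le\pi^\star(y).
\]
Dominated convergence applies because $F$ is a submersion, with $J$ uniformly positive definite, on the support of $\chi$.

By Lemma~\ref{lem:limit}, the summand of \eqref{eq:moment} at $\theta_\beta$ converges to
\[
\bigg[\frac{\chi(\theta^\star)\,e^{-(6k^2+1/2)\|\theta^\star-\theta_0\|^2}}{\det(2\pi J(\theta^\star))^{1/2}\det(I+B^2)^{1/2}}\bigg]^{1/2}.
\]
Distinct interpolators have distinct approximants for large $\beta$. By Fatou's lemma, the expected sum of these limits over all interpolators is at most $28k\,\pi^\star(y)^{1/2}$. Let $\chi$ increase to the indicator of $\{\det J>0\}$ and apply Markov's inequality.
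\end{proof}

To compare with \cite{iic}, take the prior $\mathcal N(0,\tau I)$, draw $\theta_0$ from it, and put $\varrho=\|\theta^\star-\theta_0\|^2/(N\tau)$. After rescaling, Theorem~\ref{thm:iic} reads
\begin{align*}
-\frac2N\log\pi^\star(y)\le{}&\log\|\theta^\star-\theta_0\|^2+\frac1N\log\det J(\theta^\star)+\frac1N\log\det(I+B^2)-\log N\\
&+14k^2\varrho+\log\frac{2\pi}{\varrho}+\frac4N\log\frac{28k}{\delta}.
\end{align*}
Up to a constant, the first line on the right is the IIC centered at $\theta_0$, with $\det(I+B^2)$ in place of $\det(I+B)$. The second line is explicit and free of $d$. The variance selected in \cite{iic} corresponds to $\varrho=1$.

\section{Generalization}\label{sec:gen}

Since the set $A$ in Proposition~\ref{prop:duality} is arbitrary, it can be the set of parameters that overfit. Let $z_1,\dots,z_n$ be i.i.d.\ and independent of $\theta_0$. Let $\ell(\theta,z)$ be a polynomial of degree at most $k$ in $\theta$ for each $z$, and define
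\[
\cE(\theta,s)=\PP_z\big(\ell(\theta,z)>s\big),\qquad\hat\cE(\theta,s)=\frac1n\#\{i:\ell(\theta,z_i)>s\}.
\]
For $\ell=(f(x,\theta)-y)^2$, these describe the distribution of the errors at every scale. For $\ell=-yf(x,\theta)$ and $s=0$, they are classification errors. The results below also hold with $\ge$ in place of $>$.

To cover estimators that are not stationary points, we first count sign patterns near $\theta_0$.

\begin{lemma}\label{lem:patterns}
Let $P_1,\dots,P_n$ be polynomials on $\R^d$ of degree at most $k$, and let $r>0$.
\begin{enumerate}[label=(\alph*)]
\item Let $V$ be a regular level set of $c$ of these polynomials. The expected number of critical points of $R$ on $V$ with $\|\theta-\theta_0\|<r$ is at most $12k^2e^{4k^2r^2}(2kr)^c/\sqrt{c!}$.
\item The expected number of vectors $(\mathbf 1\{P_i(\theta)>0\})_{i\le n}$ realized by points with $\|\theta-\theta_0\|<r$ is at most $12k^2\exp\big(4k^2r^2+4(krn)^{2/3}\big)$.
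\end{enumerate}
\end{lemma}

\begin{proof}
(a) The map $(u,\Xi)\mapsto\Xi u$ is a submersion, so the preimage of $V$ has codimension $c$. For $j<c$, its projection to the space of matrices is null, and so $p_j(V)=0$.

Let $V_0\subseteq V$ be compact, with closed $\eta$-neighborhood $A_\eta$. By Lemma~\ref{lem:limit}, critical points in $V_0$ are limits of anchored estimators for losses of degree at most $2k$. By \eqref{eq:domination} and Fatou's lemma, the expected number of them with $\|\theta-\theta_0\|<r$ is at most $8k^2\sum_j(2kr)^jp_j(A_\eta)/\sqrt{j!}$. Compactness gives $p_j(A_\eta)\downarrow p_j(V_0)$ as $\eta\downarrow0$, so only the terms with $j\ge c$ remain. Use $j!\ge c!\,(j-c)!$ and \eqref{eq:weights}, and let $V_0$ exhaust $V$.

(b) By Sard's theorem, there are vectors $\eta\in(0,\infty)^n$ tending to zero for which every $V_T=\{P_i=\eta_i,\ i\in T\}$, $T\subseteq\{1,\dots,n\}$, is regular. For small $\eta$, each original pattern occurs as a strict sign pattern of $(P_i-\eta_i)_i$. By Fatou's lemma, it suffices to count these.

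Given such a pattern $\varsigma\in\{\pm1\}^n$, let $x$ be a nearest point to $\theta_0$ in $\{\varsigma_i(P_i-\eta_i)\ge0\text{ for all }i\}$, and let $T$ be the set of constraints active at $x$. Then $x$ is a critical point of $R$ on $V_T$ with $\|x-\theta_0\|<r$. The pair $(T,x)$ determines $\varsigma$ up to $2^{|T|}$ choices. Put $b=(4krn)^{2/3}$. By (a), the expected count is at most
\[
12k^2e^{4k^2r^2}\sum_c\frac{n^c}{c!}\frac{(4kr)^c}{\sqrt{c!}}=12k^2e^{4k^2r^2}\sum_c\Big(\frac{b^c}{c!}\Big)^{3/2}\le12k^2e^{4k^2r^2+3b/2},
\]
and $3b/2\le4(krn)^{2/3}$.
\end{proof}

\begin{theorem}[\textsc{Distance as a Parameter Count}]\label{thm:gen}
Fix $r\ge1$ and $\delta\in(0,1)$. In each of the following cases, with probability at least $1-\delta$ over the data and $\theta_0$,
\begin{equation}\label{eq:gen}
\cE(\theta,s)\le\hat\cE(\theta,s)+\sqrt{\kappa\,\cE(\theta,s)/n}.
\end{equation}
\begin{enumerate}[label=(\alph*)]
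\item Let the training loss $L$ be any polynomial of degree at most $k$ determined by the data. Then \eqref{eq:gen} holds for all $s$ and all anchored estimators with $\|\theta-\theta_0\|<r$, where
\[
\kappa=C\big(k^2r^2+\log(1/\delta)\big)\log(kn).
\]
\item Let $s$ be fixed. Then \eqref{eq:gen} holds for all $\theta$ with $\|\theta-\theta_0\|<r$, where
\[
\kappa=C\big(k^2r^2+(krn)^{2/3}+\log(1/\delta)\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $A$ be the data-dependent set of $\theta$ violating \eqref{eq:gen} for some $s$. For fixed $\Xi$, the events $\{\ell(\Xi u,\cdot)>s\}$ are defined by polynomials in the $j+2$ variables $(u,s)$. Appendix~\ref{app:tools}(III) and (IV) give
\[
\E\,p_j(A)\le\min\{1,\,4(Ckn)^{j+2}e^{-\kappa/4}\}.
\]
Apply \eqref{eq:domination} conditionally on the data, and then use \eqref{eq:weights}. For any integer $j_0\ge0$, the failure probability is at most
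\[
2k^2e^{2k^2r^2}\Big(2^{-j_0}+8(Ckn)^{j_0+2}e^{-\kappa/4}\Big).
\]
This is at most $\delta$ when $j_0$ is a large multiple of $k^2r^2+\log(1/\delta)$ and $\kappa$ is a large multiple of $j_0\log(kn)$.

(b) Apply Appendix~\ref{app:tools}(IV) conditionally on $\theta_0$, and then average over $\theta_0$. For each fixed sample of $2n$ points, Lemma~\ref{lem:patterns}(b) bounds the expected number of patterns. The failure probability is thus at most $48k^2\exp\big(4k^2r^2+4(2krn)^{2/3}-\kappa/4\big)$.
\end{proof}

Part (a) is the Vapnik--Chervonenkis bound for a model with about $k^2r^2$ parameters, and it applies to the unperturbed trained predictor. Part (b) shows that \emph{every} algorithm that stays within $o(\sqrt n/k)$ of its initialization generalizes, with no margin condition.

\section{Discussion}\label{sec:discussion}

\subsection{Optimality}\label{sec:optimal}

\begin{enumerate}[label=(\Roman*)]
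\item \textbf{The anchor must be random.} For $(u,v)\in\R\times\R^{d-1}$, let $F(u,v)=u+\|v\|^4$ and $y=-1$. The interpolator nearest the origin is $(-1,0)$, where $J=1$ and $B=0$. The IIC and its selected variance do not depend on $d$. At every fixed variance, however, $\pi^\star(y)\to0$ as $d\to\infty$. A criterion centered at the prior mode therefore cannot obey Theorem~\ref{thm:iic}.

\item \textbf{The count $k^2r^2$ is optimal.} There are distinct points $c_1,\dots,c_q$ that quantize a standard normal variable with mean squared error at most $C/q^2$ \cite{graf}. For $k=2q$ and $d\ge k^2$, let $L=\sum_{i\le d}\prod_{l\le q}(\theta_i-c_l)^2$. The hypothesis of Theorem~\ref{thm:main} holds with $a=0$ and $r^2=Cd/k^2$. The zeros of $L$ are finitely many and nondegenerate, so $-\log\mu(L\le\epsilon)\sim\frac d2\log(1/\epsilon)$. This matches \eqref{eq:volume} as $\epsilon\to0$, up to an absolute constant.

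\item \textbf{The sharpness coefficient is optimal.} A large eigenvalue $h$ contributes $\log h$ to \eqref{eq:criterion}, twice its contribution to the Laplace approximation. For $L=M\theta^k$ on $\R$, with $k$ even and $M\to\infty$, we have $\log h\sim\frac1{k-1}\log M$ and $\cF\sim\frac1k\log M$, while the other terms stay bounded. No smaller coefficient works for all degrees.

\item \textbf{The radius $\sqrt n$ is optimal for fixed degree.} For $P_i=\theta_i$, a ball of radius $C\sqrt n$ about $\theta_0$ typically realizes all sign patterns. For $1\le r\le\sqrt n$, on the order of $(rn)^{2/3}$ of the smallest coordinates can be given arbitrary signs. This matches Lemma~\ref{lem:patterns}(b).
\end{enumerate}

\subsection{Related Work}

Later work on the IIC includes an asymptotic PAC-Bayes bound \cite{pacbayes} and formulas for linear models with $\ell^p$ regularizers \cite{hu}. Both retain the small-variance expansion. Dimension-free error bounds for the Laplace approximation \cite{spokoiny} are much more precise than \eqref{eq:main}, but need conditions under which the posterior is nearly Gaussian.

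Eldan and Ledoux \cite{eldan} reverse the transport inequality up to an error involving the Gaussian width of the set of gradients, which is typically infinite for a polynomial loss. Lata{\l}a's estimates \cite{latala} determine the tails of Gaussian chaoses up to constant factors in the \emph{value} of the polynomial. Theorem~\ref{thm:main} instead approaches a prescribed value to any precision, as fitting data requires. Lemma~\ref{lem:patterns}(a) bounds the Gaussian measure of a tube about a regular variety. The tube bounds of \cite{lotz,basu}, which also use B\'ezout's theorem, depend on the ambient dimension.

The suggestion that trained networks generalize because similar solutions occupy a large prior volume appears in \cite{valle,chiang}. Such a volume bound is proved for quantized networks with a narrow teacher in \cite{buzaglo}. Theorem~\ref{thm:main} derives one from the success of training alone. Training in random subspaces was proposed as a measure of intrinsic dimension in \cite{li} and analyzed in \cite{larsen}. Nagarajan and Kolter \cite{nagarajan} proposed that distance from a random initialization controls capacity independently of width. The bounds of \cite{bartlett,daniely} use distance from a reference point together with spectral norms and a margin or Lipschitz loss. Theorem~\ref{thm:gen} removes these additional quantities for polynomial models.

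\subsection{Limitations}

The estimate \eqref{eq:main} is multiplicative, so it cannot rank models whose free energies are close. At zero noise we prove only an upper bound. By Lemma~\ref{lem:patterns}(a), satisfying a large number $N$ of regular equality constraints requires $r^2\gtrsim N/k^2$. Theorem~\ref{thm:gen} is therefore informative for approximate fits and for classification, but not for regular exact interpolators. Finally, ReLU networks are not covered. Lemma~\ref{lem:expand} holds for every smooth unit field, so the method extends to any smooth loss for which the zeros on random submodels can be counted.

\appendix

\section{Standard Tools}\label{app:tools}

\begin{enumerate}[label=(\Roman*)]
\item \textbf{Kac--Rice formula.} Let $\Psi(u,\xi)\in T_uS^j$ be smooth on an open subset of $S^j\times\R^m$, with $D_\xi\Psi$ surjective wherever $\Psi=0$. For almost every $\xi$, all zeros of $\Psi(\cdot,\xi)$ are nondegenerate. For Borel $w\ge0$,
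\[
\int\sum_{u:\Psi(u,\xi)=0}w(u,\xi)\,\dd\xi=\int_{S^j}\int_{\Psi(u,\cdot)=0}\frac{w\,|\det D_u\Psi|}{\det(D_\xi\Psi D_\xi\Psi^\top)^{1/2}}\,\dd\mathcal H^{m-j}(\xi)\,\dd u .
\]
This is the coarea formula applied to the two projections of $\{\Psi=0\}$; see \cite[\S13.2]{bcss}. Hausdorff measure divided by the displayed denominator is the disintegration of Lebesgue measure along $\Psi(u,\cdot)$ at zero.

\item \textbf{B\'ezout's theorem.} A system of $m$ polynomial equations in $m$ variables has at most as many nonsingular solutions as the product of its degrees \cite{bcss}.

\item \textbf{Warren's bound.} Any $n$ polynomials of degree at most $k$ in $m$ variables realize at most $(Ckn)^m$ sign patterns \cite{warren}.

\item \textbf{Relative deviations.} For a class of events, let $\Gamma$ be the number of patterns it realizes on $2n$ i.i.d.\ points. The probability that some event has true and empirical probabilities satisfying $\cE>\hat\cE+\sqrt{\kappa\cE/n}$ is at most $4e^{-\kappa/4}\,\E\Gamma$ \cite[Theorem 4.2]{vapnik}.
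\end{enumerate}

\section{Proof of Corollary~\ref{cor:tanh}}\label{app:tanh}

Put $b=2\sqrt d+r$ and $\eta=\frac\epsilon4(8b)^{-D}$. With probability at least $\frac12$, the point in the hypothesis exists and has $\|\theta\|\le b$. Since $\tanh$ is analytic and bounded in a strip, there is a polynomial $p$ of degree $g\le CT\log(T/\eta)$ with $|p-\tanh|\le\eta$ on $[-8T,8T]$ \cite[Theorem 8.2]{trefethen}. Let $\tilde z^l$ denote the network with $p$ in place of $\tanh$.

If $\|\theta\|\le4b$ and $\|\tilde z^l\|_\infty\le8T$, then
\[
\|z^{l+1}-\tilde z^{l+1}\|_\infty\le4b\big(\|z^l-\tilde z^l\|_\infty+\eta\big).
\]
Suppose that $\|\theta\|\le4b$, and that either all hidden $|z|\le T$ or all hidden $|\tilde z|\le8T$. By induction, the two networks then differ by at most $(8b)^D\eta=\epsilon/4$ in every layer.

Choose an integer $q\le C\Lambda$ with $(nd+1)4^{-q}\le\epsilon^2/8$, and set
\[
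L(\theta)=\frac1n\sum_i\big(\tilde z^{D+1}(x_i)-y_i\big)^2+\sum_{i,\;l\le D,\;j}\Big(\frac{\tilde z^l_j(x_i)}{4T}\Big)^{2q}+\Big(\frac{\|\theta\|}{2b}\Big)^{2q}.
\]
This is a polynomial of degree at most $k=2q(g+1)^D$. At the point in the hypothesis, $L\le a':=(a+\epsilon/4)^2+\epsilon^2/8$. Conversely, if $L\le a'+\epsilon^2/8$, then $L\le2$, so $\|\theta\|\le4b$ and all hidden $|\tilde z|\le8T$. The polynomial network then has error at most $a+3\epsilon/4$, and the tanh network has error at most $a+\epsilon$.

Chebyshev's growth bound gives $|p(z)|\le2(1+|z|)^g$ on $\R$. Hence $L\le(nd+2)(2+2\|\theta\|)^k$, and $\log(e+\sigma)\le Ck\log(ndk)$. Apply Theorem~\ref{thm:main} at level $a'$ with tolerance $\epsilon^2/8$. The resulting exponent is at most $r^2(T\Lambda)^{C_D}$. \qed

\end{document}
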